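# Precision Limits of Crystalline Equivariant Graph Neural Networks: Denoising One Known Crystal Is #P-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant graph neural networks (EGNNs) predict crystal structures by learning to remove noise from fractional coordinates. Cao, Song, Zhang and Zhao placed these networks in uniform $\mathsf{TC}^0$ at polynomial precision, but exhibited no crystallographic task beyond that ceiling. We show that the training target itself is such a task, even when the data consist of one known crystal.

For every crystal, and at every noise level from inverse polynomial to constant, the optimal equivariant denoiser of its $n$-atom supercells is $\#\mathsf P$-hard to compute to $n^\varepsilon$ bits. Hence, unconditionally, no uniform polynomial-size EGNN with $o(\log\log n)$ layers computes it to that precision. At polynomial precision, no polynomial-size EGNN is accurate on even 99% of noisy samples, unless the polynomial hierarchy collapses. We also find the precision at which hardness begins. For crystals such as rock salt and cubic perovskites, over a wide range of noise levels, $O(\log n)$ bits are computable in randomized polynomial time, while $\omega(\log n)$ bits are not under the randomized Exponential Time Hypothesis.

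## 1 Introduction

Diffusion models are a leading method for crystal structure prediction. In DiffCSP [JHL+23], the fractional coordinates of a crystal are perturbed by wrapped Gaussian noise, and an EGNN [SHW21] is trained to predict the perturbation. The network respects two symmetries: atoms of the same species are interchangeable, and the origin of the cell is arbitrary.

Cao, Song, Zhang and Zhao [CSZZ25] proved that this architecture lies in uniform $\mathsf{TC}^0$ when it has $O(1)$ layers, width $O(n)$ and polynomial precision. They suggested greater depth, greater width and richer geometric primitives as ways past this ceiling. Their theorem leaves open whether anything the network is asked to compute lies above it. This leads to our question:

> *To what precision can a crystalline EGNN compute the function it is trained to compute?*

We study the simplest data set, a supercell of one fixed crystal. It is trivial to sample and has nothing unknown to learn. However, a denoiser that cannot tell identical atoms apart must average over all assignments of noisy atoms to sites, and this average is a permanent. The matrix is very restricted: its columns are fixed by the crystal, and each row has three free parameters. We prove that it is hard nonetheless.

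**Contributions.**

- **An unconditional lower bound.** For every crystal and noise schedule, computing the denoiser to $n^\varepsilon$ bits is $\#\mathsf P$-hard under uniform $\mathsf{TC}^0$ reductions. Uniform EGNNs fail even with polynomial width and $o(\log\log n)$ layers (Theorem 5.1).
- **Hardness on typical inputs.** Unless the polynomial hierarchy collapses, no polynomial-size circuit reaches polynomial precision on 99% of the training distribution. Thus none of the three suggested modifications suffices while the network remains efficient (Theorem 5.2).
- **A sharp precision threshold.** Suppose that some species occurs once per cell and the noise is not too large. Then error $1/20$ of a cell edge is already $\mathsf{NL}$-hard. Under the randomized Exponential Time Hypothesis, the precision attainable in polynomial time is exactly $\Theta(\log n)$ bits (Theorem 5.3 and Proposition 5.4).

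**Roadmap.** Section 2 discusses earlier work, and Section 3 defines the denoiser and the networks. Section 4 builds the reductions. Section 5 proves the main theorems, and Section 6 concludes.

## 2 Related Work

**Equivariant Diffusion for Crystals.** The optimal equivariant denoiser is known to be an average over a group orbit. Tong et al. [THL+25] estimate this average by importance sampling. Lou and Ganose [LG26] replace it by matching perturbed atoms to nearby sites. To our knowledge, no hardness theorem was known for this average for a fixed crystal.

**Circuit Complexity of Neural Networks.** Upper bounds in $\mathsf{TC}^0$ are known for Transformers [MS23, Chi25] and, closest to this work, for crystalline EGNNs [CSZZ25]. Merrill and Sabharwal [MS23] observed that such bounds exclude the permanent, by a theorem of Allender [All99]. We use the same route, with the extension by Koiran and Perifel [KP09]. Liu [Liu25] studies diffusion models whose exact score is in $\mathsf{TC}^0$. At high precision, the uniform version of that hypothesis fails for every crystal.

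**Hardness of Scores.** Song [Son24] proves cryptographic hardness of learning a score from samples. Montanari and Vu [MV25] give distributions that are easy to sample but hard to denoise, assuming an information–computation gap. These works choose a hard distribution. Our main reduction applies to every crystal, and its consequence for uniform networks needs no conjecture.

**Permanents.** The permanent is $\#\mathsf P$-hard [Val79], yet it can be approximated for nonnegative matrices [JSV04]. Curticapean, Limaye and Srinivasan [CLS22] use power-sum expansions and roots of unity to prove hardness of certain monomial symmetric polynomials, and Section 4.2 is close in spirit to their argument. Our average-case reduction follows the interpolation method of [Lip91, AA13]. The use of an $\mathsf{NP}$ oracle to discard outliers comes from [BFLL21].

## 3 Preliminary

Section 3.1 defines the denoising problem, Section 3.2 recalls the architecture, and Section 3.3 lists the complexity results we use. Constants denoted by $C$ or hidden in $O(\cdot)$ may depend on the crystal, the noise schedule and $\varepsilon$. The value of $C$ may change between occurrences.

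### 3.1 Noisy Crystals and Their Denoiser

Fix a crystal with $n_0$ atoms per unit cell. Each has a species and fractional coordinates $f_s\in[0,1)^3$.

**Definition 3.1 (Supercell).** The $m$-supercell has $n=n_0m^3$ sites $y_1,\dots,y_n$. They are the points $(f_s+v)/m$ with $v\in\{0,\dots,m-1\}^3$, listed species by species. Let $\Gamma$ be the group of species-preserving permutations of $[n]$.

**Definition 3.2 (Noise schedule).** A noise schedule assigns a level $\sigma\in(0,1]$ to each $m$. We require that $\sigma^2$ have $O(\log m)$ binary digits and be computable from $1^m$ in uniform $\mathsf{TC}^0$.

**Definition 3.3 (Denoiser).** The noisy crystal is
$$X_i=y_{\tau(i)}+t+\sigma\xi_i \pmod 1,$$
where $\tau\in\Gamma$ and $t\in[0,1)^3$ are uniform, the $\xi_i$ are standard Gaussian vectors, and all are independent. Put $\theta(u)=\sum_{k\in\mathbb Z}e^{-(u+k)^2/2\sigma^2}$. The density of $X$ is proportional to
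$$P(x)=\int_{[0,1)^3}\mathbb E_\tau\prod_{i=1}^n\prod_{c=1}^3\theta(y_{\tau(i),c}+t_c-x_{i,c})\,dt. \tag{1}$$
The *denoiser* is the periodic function $g(x)=m\sigma^2\nabla\log P(x)$.

Thus $g$ is the score, rescaled to a displacement in units of the original cell. For a network with the two symmetries, the denoising loss does not change when the clean crystal is randomly relabelled and translated. That loss therefore equals a constant plus $\mathbb E\|\mathrm{network}(X)-g(X)\|^2$ [Vin11, THL+25]. We call the second term the *excess loss*.

**Definition 3.4 (Precision).** A procedure *computes $g$ to $b=b(n)$ bits* if, for all large $m$ and all $x\in[0,1)^{3\times n}$ with entries in $2^{-b}\mathbb Z$, it returns every entry of $g(x)$ within $2^{-b}$.

### 3.2 Crystalline EGNNs

**Definition 3.5 (EGNN, [CSZZ25]).** Let $L$ be the lattice matrix of the supercell. The states $h_i\in\mathbb R^d$ are initialized from the species. Each of $q$ layers performs
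$$h_i\leftarrow h_i+\phi_{\rm upd}\Big(h_i,\sum_j\phi_{\rm msg}\big(h_i,h_j,L^\top L,\psi_{{\rm FT},k}(x_i-x_j)\big)\Big).$$
Here $\psi_{{\rm FT},k}$ consists of $3k$ sine and cosine features. A readout maps each final state to $\mathbb R^3$. All learned maps are constant-depth MLPs. The network is evaluated in $p$-bit floating point as in [Chi25], with an activation implemented in uniform $\mathsf{TC}^0$.

A family of EGNNs has *polynomial size* if $q,d,k,p$ and the MLP widths are $n^{O(1)}$. It is *uniform* if these dimensions are computable in time $\operatorname{polylog}m$ and the weights and $L$ are computable from $1^m$ in uniform $\mathsf{TC}^0$.

**Fact 3.6 ([CSZZ25, Theorem 5.1 and its proof]).** Given its weights, a polynomial-size EGNN can be evaluated by uniform threshold circuits of polynomial size and depth $O(q)$.

The cited theorem takes $d,k=O(n)$ and $q=O(1)$. Its proof treats each layer separately, and polynomial width only lengthens the sums.

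### 3.3 Complexity Tools

Uniform $\mathsf{TC}^0$ means DLOGTIME-uniform threshold circuits of constant depth and polynomial size. We write $|B|$ for the number of ones in a $0/1$ matrix $B$. The randomized Exponential Time Hypothesis (rETH) states that, for some $c>0$, no bounded-error algorithm solves 3-SAT on $v$ variables in time $O(2^{cv})$.

**Fact 3.7.**

1. Division, iterated addition and iterated multiplication of integers are in uniform $\mathsf{TC}^0$. So is iterated multiplication of univariate polynomials [HAB02].
2. The $0/1$ permanent has no uniform threshold circuits of polynomial size and depth $o(\log\log N)$, even under polylogarithmic-time uniformity [KP09].
3. The permanent of a nonnegative rational matrix has a fully polynomial randomized approximation scheme [JSV04].
4. Under rETH, there is $c>0$ such that no bounded-error algorithm computes $\operatorname{per}B$ in time $O(2^{c|B|})$ [DHM+14, Theorem 1.3(iii) and its proof].

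## 4 Circuit Complexity of the Crystal Denoiser

Section 4.1 gives two analytic tools. Section 4.2 encodes permanents at every noise level. Section 4.3 gives a second encoding that needs much less precision.

### 4.1 Basic Building Blocks

For $x\in\mathbb R^{3\times n}$, define a random array $Z$ as follows. Draw $(t,\tau)$ with density proportional to the product in (1). Then draw the entries $Z_{i,c}$ independently from the cosets $y_{\tau(i),c}+t_c-x_{i,c}+\mathbb Z$, giving a point $z$ weight $e^{-z^2/2\sigma^2}$. For complex $w$, put
$$M_x(w)=\mathbb E\,e^{\langle w,Z\rangle},\qquad \langle w,Z\rangle=\sum_{i,c}w_{i,c}Z_{i,c}.$$
When $x=0$, the product in (1) does not depend on $\tau$. In that case $\tau$ is uniform and independent of $t$.

**Lemma 4.1 (Exponential tilting).**

(a) For real $w$,
$$P(x+\sigma^2w)=P(x)\,e^{-\sigma^2\|w\|^2/2}M_x(w),\qquad \nabla\log M_x(w)=\frac{g(x+\sigma^2w)}m+\sigma^2w.$$

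(b) Conditionally on $(t,\tau)$, we have $\mathbb E\,e^{s|Z_{i,c}|}\le e^{C(1+s^2)}$ for $s\ge0$. Hence $M_x$ is entire and $|M_x(w)|\le\exp(C(|\operatorname{supp}w|+\|w\|^2))$.

(c) The first partial derivatives of $\log P$ and $\log\theta$ are $O(\sigma^{-2})$. The second partial derivatives of $\log P$ are $O(\sigma^{-4})$.

*Proof.* For (a), expand $\|Z-\sigma^2w\|^2$ in each Gaussian term of (1), and then differentiate in $w$.

For (b), write the coset as $v+\mathbb Z$ with $|v|\le1/2$. Since $\sigma\le1$, comparison with the weight of $v$ shows that $v+k$ has probability at most $e^{-(k^2-|k|)/2}$. Multiply by $e^{s(|k|+1/2)}$, complete the square, and sum over $k$.

By (a), $\sigma^2\nabla\log P=\mathbb EZ$ and $\sigma^4\nabla^2\log P=\operatorname{Cov}(Z)-\sigma^2I$. Likewise, $-\sigma^2(\log\theta)'$ is the mean on a single coset. These moments are bounded by (b), which proves (c). ∎

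The next lemma recovers an entire function from its logarithmic derivative near zero. It is proved in Appendix A.

**Lemma 4.2 (Analytic continuation in $\mathsf{TC}^0$).** Let $K\ge1$ be an integer, $D=300K$ and $h=2^{-D^4}$. Let $\varphi$ be entire and real on $\mathbb R$, with $\varphi(0)=1$ and $|\varphi(z)|\le e^{K(1+|z|^2)}$. We are given $3D$ rational *reports* of length $\operatorname{poly}(K)$. The $k$-th is *correct* if it is within $h^D$ of $\varphi'(kh)/\varphi(kh)$. Then $\varphi(1)$ and $\varphi(2\pi\mathrm i)$ can be computed within $2^{-K}$:

(a) in uniform $\mathsf{TC}^0$, with size $\operatorname{poly}(K)$, if all reports are correct;

(b) in time $\operatorname{poly}(K)$ with an $\mathsf{NP}$ oracle, if at least $2D$ reports are correct.

### 4.2 Encoding Permanents at Every Noise Level

For $a\in\mathbb Z^r$, call a partition of $[r]$ *zero-sum* if $\sum_{i\in S}a_i=0$ for each block $S$. Define the integer polynomial
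$$R_a(T)=\sum_{\mathcal P\text{ zero-sum}}T^{|\mathcal P|}\prod_{S\in\mathcal P}(-1)^{|S|-1}(|S|-1)!\,.$$
Let $\bar a\in\mathbb Z^{3\times n}$ have entries $\bar a_{i,1}=a_i$ for $i\le r$, and zeros elsewhere. At the imaginary point $2\pi\mathrm i\bar a$, both the noise level and the coordinates $f_s$ disappear from $M_0$.

**Lemma 4.3 (Value at an imaginary point).** Suppose $\sum_ia_i=0$ and $m>r+\|a\|_1$. Let $\nu$ be the number of sites of the first species. Then
$$\nu(\nu-1)\cdots(\nu-r+1)\,M_0(2\pi\mathrm i\,\bar a)=R_a(\nu).$$

*Proof.* The $a_i$ are integers with sum zero, so
$$e^{2\pi\mathrm i\langle\bar a,Z\rangle}=\prod_{i\le r}e^{2\pi\mathrm i a_iy_{\tau(i),1}}.$$
Since $\tau$ is uniform, the left side of the claimed identity is the sum of this product over all injections from $[r]$ into the $\nu$ sites. By Möbius inversion on the partition lattice, it equals
$$\sum_{\mathcal P}\prod_{S\in\mathcal P}\Big((-1)^{|S|-1}(|S|-1)!\sum_{j\le\nu}e^{2\pi\mathrm i a_Sy_{j,1}}\Big),\qquad a_S=\sum_{i\in S}a_i.$$
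The sites are invariant under translation by $(1/m,0,0)$, and $|a_S|<m$. The inner sum is therefore $\nu$ when $a_S=0$, and zero otherwise. ∎

**Lemma 4.4 (The permanent as a leading coefficient).** Given $B\in\{0,1\}^{N\times N}$ with $|B|\ge N$, one can construct in uniform $\mathsf{TC}^0$ a vector $a\in\mathbb Z^r$ with $r\le4N^2$, $\|a\|_1=O(N^6)$ and $\sum_i a_i=0$, such that $\deg R_a\le N+1$ and
$$[T^{N+1}]R_a=(-1)^{|B|-N}(|B|-N)!\,2^N\operatorname{per}B.$$

*Proof.* Put $H=9N^4$. The entries of $a$ are:

- a vertex item $H+i$ for each row $i$;
- a vertex item $H+(2N+1)j$ for each column $j$;
- an edge item $-2H-i-(2N+1)j$ whenever $B_{ij}=1$;
- one balancing item that makes the total zero.

Consider a zero-sum block without the balancing item. The offsets from $H$ and $-2H$ have total absolute value at most $8N^4<H$. So the block has exactly twice as many vertex items as edge items, and in particular at least two vertex items. A zero-sum partition thus has at most $N$ such blocks, and at most $N+1$ blocks in all.

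If it has $N+1$ blocks, then $N$ of them consist of two vertex items and one edge item $(i,j)$. The two vertex offsets sum to $i+(2N+1)j$. Two row offsets are too small for this, and two column offsets have the wrong residue modulo $2N+1$. So there is one of each, and they must be row $i$ and column $j$.

Partitions with $N+1$ blocks therefore correspond bijectively to perfect matchings of $B$. Each triple has weight $2$. The remaining block is automatically zero-sum and has $|B|-N+1$ items. ∎

**Lemma 4.5 (Reduction from the permanent).** There is $C$ such that, for $N\ge2$ and $m\ge N^C$, the $N\times N$ permanent reduces to computing $g$ to $(N\log m)^C$ bits on the supercells $m,\dots,m+N+1$. The reduction is a uniform $\mathsf{TC}^0$ circuit of size $\operatorname{poly}(m)$ with one round of queries.

*Proof.* If $|B|<N$, return zero. Otherwise take $a$ from Lemma 4.4. In each of the $N+2$ supercells, let $\varphi(z)=M_0(z\bar a)$. By Lemma 4.1(b), $\varphi$ satisfies the hypotheses of Lemma 4.2 for some $K=\operatorname{poly}(N,\log m)$. We also take $K\ge r\log_2\nu+2$.

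In the supercell of side $m'$, Lemma 4.1(a) gives
$$\frac{\varphi'(kh)}{\varphi(kh)}=\frac{\langle\bar a,\,g(\sigma^2kh\,\bar a)\rangle}{m'}+\sigma^2kh\|a\|^2.$$
Reduced modulo $1$, these query points have $D^4+O(\log m)$ bits. Answers accurate to $D^5$ bits give correct reports, because $\|a\|_1<m'$.

Lemma 4.2(a) now gives $\varphi(2\pi\mathrm i)$ within $2^{-K}$. By Lemma 4.3, rounding recovers the integer $R_a(\nu)$. The $N+2$ values of $\nu$ are distinct, so Lagrange interpolation gives $[T^{N+1}]R_a$ and hence $\operatorname{per}B$. Each step is in uniform $\mathsf{TC}^0$ by Fact 3.7(1). ∎

### 4.3 Encoding Matchings at Low Precision

Suppose $\operatorname{per}B>0$ and $B_{\alpha\beta}=1$. Let $\mu_{\alpha\beta}$ be the fraction of perfect matchings that use $(\alpha,\beta)$. For a list $V=(V_1,V_2,\dots)$ of vectors in $\mathbb R^3$, define the translation-invariant functional
$$\ell(V)=\langle V_1-V_2,\,(1,-1,0)\rangle.$$
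We first express matchings as the cheapest ways to pack atoms into a corner of the grid.

**Lemma 4.6 (Corner packing).** One can construct in uniform $\mathsf{TC}^0$ vectors $a_1,\dots,a_r\in\{1,\dots,12N\}^3$, with $N^3\le r\le(6N)^3$, that have the following properties. Among injections $\kappa:[r]\to\mathbb Z_{\ge0}^3$, the minimizers of
$$\operatorname{cost}(\kappa)=\sum_i\langle a_i,\kappa_i\rangle$$
correspond bijectively to the perfect matchings of $B$. They all have the same image $W\subset[0,6N)^3$. For a minimizer, $\ell(\kappa)=2$ if its matching uses $(\alpha,\beta)$, and $\ell(\kappa)=1$ otherwise.

*Proof.* Put $J=6N$, and define
$$u(v)=\sum_{c=1}^3\max(J-v_c,0)^2-2J^2,\qquad W=\{v\in\mathbb Z_{\ge0}^3:u(v)>0\}.$$
Then $\{0,\dots,N\}^3\subseteq W\subset[0,J)^3$. Let $r=|W|$.

**Step 1: A family of grid faces.** For $i\in[N]$, define *links* $s_{ij}=(j,j,i)$ for $0\le j\le N$. For $i,j\in[N]$, define *corners* $c_{ij}=(j-1,j,i)$ and *ports* $o_{ij}=(j,j-1,i)$. Take the following vertices, edges and squares of the grid:

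- $\{s_{i0}\}$ and $\{s_{iN}\}$ for each $i$;
- if $B_{ij}=1$, the pair $\{s_{i,j-1},s_{ij},c_{ij},o_{ij}\}$ and $\{c_{ij}\}$;
- if $B_{ij}=0$, the pair $\{s_{i,j-1},c_{ij}\}$ and $\{c_{ij},s_{ij}\}$;
- $\{o_{ij},o_{i+1,j}\}$ for $i<N$ and $j\in[N]$;
- $\{v\}$ for each $v\in W$ that is not a link, corner or port.

The first four items give $3N^2+N$ faces on $3N^2+N$ points. So there are $r$ faces $S_1,\dots,S_r$ in all, and any system of distinct representatives covers $W$. List the square and the singleton of the pair $(\alpha,\beta)$ first and second.

In such a system, one face of the pair $(i,j)$ takes $c_{ij}$. The other takes $s_{i,j-1}$, or $s_{ij}$, or, only when $B_{ij}=1$, the port $o_{ij}$. Each option occurs in exactly one way.

The $N$ pairs of row $i$ must cover its $N-1$ inner links. So exactly one pair takes its port, and this choice determines the others. In column $j$, the $N-1$ edges cover all ports but one, and the omitted port determines their representatives. Systems of distinct representatives therefore correspond bijectively to perfect matchings. The claim about $\ell$ holds because $v_1-v_2$ equals $0$, $-1$ and $1$ on links, corners and ports, respectively.

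**Step 2: Linear costs.** Let $\zeta$ be the center of $S_i$, and set $a_i=2((J,J,J)-\zeta)$. The function $\langle a_i,v\rangle+u(v)$ is a sum over coordinates. Its $c$-th term is $(v_c-\zeta_c)^2$ plus a constant for $v_c\le J$, and is increasing for $v_c\ge J$. So its minimum $\omega_i$ on $\mathbb Z_{\ge0}^3$ is attained exactly on $S_i$. For every injection,
$$\operatorname{cost}(\kappa)\ge\sum_i\omega_i-\sum_iu(\kappa_i)\ge\sum_i\omega_i-\sum_{v\in W}u(v).$$
Equality holds throughout exactly when $\kappa$ is a system of distinct representatives. ∎

The denoiser solves this packing problem. When most noisy atoms sit at one point, the sites unwrap into a cube around that point, and the remaining atoms compete for a corner of the cube. Appendix B proves the following statement.

**Lemma 4.7 (The denoiser computes matching marginals).** Suppose the first species occurs once per unit cell and $\sigma^2\le m^{-1-\varepsilon}$. There is $C$ such that the following holds for $m\ge(2N)^C$. Put $\lambda=10r\lceil\log_2m\rceil$. Let $w_i=-\lambda ma_i$ for $i\le r$ and $w_i=0$ otherwise, and let $x=\sigma^2w$. Then
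$$\big|\ell(g(x)+mx)-1-\mu_{\alpha\beta}\big|\le m^{-r}.$$
The entries of $x \bmod 1$ have $O(\log m)$ bits.

## 5 Main Results

We begin with the lower bound that holds for all crystals.

**Theorem 5.1 (Every crystal is hard to denoise).** Fix any crystal, any noise schedule and any $\varepsilon>0$.

1. Computing $g$ to $n^\varepsilon$ bits is $\#\mathsf P$-hard. The $0/1$ permanent reduces to it in uniform $\mathsf{TC}^0$.
2. No uniform polynomial-size EGNN with $o(\log\log n)$ layers computes $g$ to $n^\varepsilon$ bits.
3. Under rETH, there is $C$ such that no randomized polynomial-time algorithm computes $g$ to $(\log n)^C$ bits.

*Proof.* For part 1, apply Lemma 4.5 with $m$ a large enough fixed power of $N$ that $(N\log m)^C\le n^\varepsilon$.

For part 2, answer the queries with the EGNN. By Fact 3.6, the permanent then has uniform threshold circuits of polynomial size and depth $o(\log\log N)$. This contradicts Fact 3.7(2).

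For part 3, take $m=2^{\lceil\sqrt N\rceil}$ for large $N$. The queries need $\operatorname{polylog}n$ bits, and the total time is $2^{O(\sqrt N)}$. Since we may assume $|B|\ge N$, this contradicts Fact 3.7(4). ∎

The queries above are far from typical noisy crystals. At higher precision, typical inputs are hard too.

**Theorem 5.2 (Hardness on the training distribution).** For every crystal and noise schedule there is $C$ with the following property. Suppose a polynomial-size circuit family receives $X$ rounded to polynomially many bits. Suppose that, for all large $m$, it outputs every entry of $g(X)$ within $2^{-n^C}$ with probability at least $0.99$ over $X$. Then the polynomial hierarchy collapses.

In particular, unless the hierarchy collapses, no polynomial-size EGNN has excess loss at most $2^{-3n^C}$ for all large $m$, whatever its weights and depth.

*Proof.* We compute $g$ to $n$ bits at an arbitrary input $x$. Fix an entry, and let $x'$ be $x$ with that entry increased by $2^{-2n}$. By Lemma 4.1(c) and a finite difference, it suffices to find $P(x')/P(x)$ with relative error $2^{-4n}$. We draw one noisy crystal $X$ and estimate both $P(x)/P(X)$ and $P(x')/P(X)$. We describe the first estimate; the second is identical.

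Put $w=(x-X)/\sigma^2$ and $\varphi(z)=M_X(zw)$. Lemma 4.1 and Jensen's inequality give
$$\frac{P(x)}{P(X)}=e^{-\sigma^2\|w\|^2/2}\varphi(1),\qquad \varphi(1)\ge e^{-O(\|w\|_1)}\ge2^{-\operatorname{poly}(n)}.$$
For a suitable $K=\operatorname{poly}(n)$, Lemma 4.2(b) therefore gives this ratio with relative error $2^{-5n}$. The $k$-th report requires $g$ at
$$X^{(k)}=(1-kh)X+kh\,x$$
with error $h^D/\operatorname{poly}(n)$. This requirement fixes $C$.

By a change of variables and Lemma 4.1(c), the density of $X^{(k)}$ exceeds that of $X$ by a factor of at most
$$(1-kh)^{-3n}e^{O(nkh/\sigma^2)}\le1.1.$$
Each report is thus incorrect with probability at most $0.011$. By Markov's inequality, more than $D$ of the $3D$ reports are incorrect with probability at most $0.033$.

Only polynomially many bits of $X$ are needed. Indeed, its density is at most $2^{\operatorname{poly}(n)}$, so a sufficiently long truncation changes some rounded query with probability below $0.01$. Both ratios are therefore found with probability at least $0.9$.

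Take the median of polynomially many independent runs. A union bound over the $2^{3n^2}$ inputs and their $3n$ entries lets us fix samples that always work. By Theorem 5.1(1), the permanent then has polynomial-size circuits with $\mathsf{NP}$ oracle gates. Toda's theorem [Tod91] gives $\mathsf{PH}\subseteq\mathsf P^{\mathsf{NP}}/\mathrm{poly}$. The Karp–Lipton theorem [KL80], relativized to SAT, gives $\mathsf{PH}=\Sigma_3^p$.

The statement about excess loss follows from Markov's inequality and Fact 3.6. ∎

The next theorem covers all Bravais lattices, and also rock salt, zinc blende and cubic perovskites in their primitive cells. It allows noise of up to $m^{(1-\varepsilon)/2}$ cell edges, which is far more than the distance between atoms.

**Theorem 5.3 (Hardness at low precision).** Suppose some species occurs once per unit cell and $\sigma^2\le m^{-1-\varepsilon}$ for a fixed $\varepsilon>0$.

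1. Approximating $g$ entrywise within $1/20$, on inputs with $O(\log n)$-bit entries, is $\mathsf{NL}$-hard under uniform $\mathsf{TC}^0$ reductions. So no polynomial-size EGNN with $O(1)$ layers achieves this error, unless $\mathsf{NL}$ is contained in non-uniform $\mathsf{TC}^0$.
2. Under rETH, no randomized polynomial-time algorithm computes $g$ to $b(n)$ bits for any $b(n)=\omega(\log n)$.

*Proof.* List that species first.

For part 1, we reduce from reachability between distinct vertices $s,t$ of a directed acyclic graph. Let $B$ be its adjacency matrix, with the diagonal and the entry $(t,s)$ set to $1$. The perfect matchings are the identity and one matching for each path from $s$ to $t$. Thus $\mu_{ts}=0$ if there is no path, and $\mu_{ts}\ge1/2$ otherwise. The functional $\ell$ reads four entries. Lemma 4.7 with $m=\operatorname{poly}(N)$ therefore gives $\mu_{ts}$ within $1/5+m^{-r}<1/4$.

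For part 2, fix $\delta>0$ and let $m=\lceil2^{\delta|B|}\rceil$. We can test in polynomial time whether $\operatorname{per}B>0$, so assume it is. For large $N$, Lemma 4.7 applies, $b(n)\ge2|B|$, and $m^{-r}\le2^{-2|B|}$. The assumed algorithm, amplified by repetition, then gives marginals within $5\cdot2^{-2|B|}$.

Process the rows in order. In each row, choose the entry with the largest estimated marginal. Its true marginal is at least $1/(2N)$. Set the other entries of its row and column to zero, which multiplies the permanent by that marginal.

The final matrix has permanent $1$, so the product of the chosen marginals is $1/\operatorname{per}B$. We know this product with relative error $O(N^22^{-2|B|})$. Since $\operatorname{per}B\le2^{|B|}$, rounding recovers it. The total time is $2^{O(\delta|B|)}$, and $\delta$ was arbitrary. This contradicts Fact 3.7(4). ∎

Finally, we show that the threshold in part 2 is exact, and that the hardness comes from the interchangeability of atoms.

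**Proposition 5.4 (Matching upper bounds).** Fix a crystal with rational coordinates and any noise schedule.

1. The denoiser can be computed to $b$ bits in randomized time $\operatorname{poly}(n,2^b)$.
2. If $\tau$ is fixed to the identity in Definition 3.3, the denoiser can be computed to any polynomial number of bits in uniform $\mathsf{TC}^0$.

*Proof.* For part 1, use finite differences with step $2^{-b}/\operatorname{poly}(n)$. By Lemma 4.1(c), it suffices to approximate $P$ with relative error $2^{-2b}/\operatorname{poly}(n)$. The logarithm of the integrand in (1) is $O(n/\sigma^2)$-Lipschitz in $t$, so a grid of $\operatorname{poly}(n,2^b)$ points suffices for the integral. Up to a known factor, the integrand is a product of permanents, one for each species. Their entries are at least $2^{-\operatorname{poly}(n)}$ and can be approximated by truncating $\theta$. Apply Fact 3.7(3).

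For part 2, Poisson summation shows that $\theta(u)$ is proportional to $\sum_ke^{-2\pi^2\sigma^2k^2}\cos(2\pi ku)$. Polynomially many terms give $\theta$ and $\theta'$ to any prescribed polynomial number of bits. After this truncation, $P$ and $\nabla P$ are integrals of trigonometric polynomials in $t$ of polynomial degree. Such integrals equal averages over a polynomial-size grid. Since $P\ge2^{-\operatorname{poly}(n)}$, Taylor series and Fact 3.7(1) give $g$. ∎

## 6 Conclusion

We showed that the $\mathsf{TC}^0$ ceiling of [CSZZ25] excludes the training target of crystalline EGNNs, for every crystal and within the precision regime of that theorem. For uniform networks the exclusion is unconditional. Unless the polynomial hierarchy collapses, it survives every polynomial increase in depth and width. In the setting of Theorem 5.3, and under rETH, efficient computation stops at $\Theta(\log n)$ bits.

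These results concern the accuracy of the denoiser as the supercell grows. They do not say that generating the crystal is hard. Our low-precision bounds are worst-case, and our bound for typical inputs needs polynomially many bits. It remains open whether a constant-depth EGNN can reach inverse-polynomial excess loss when the noise is comparable to the distance between atoms.

# Appendix

**Roadmap.** Appendix A proves Lemma 4.2, and Appendix B proves Lemma 4.7.

## A Missing Proofs in Section 4.1

*Proof of Lemma 4.2.* For a polynomial, let $\|\cdot\|_1$ be the sum of the absolute values of its coefficients.

**Step 1: Truncation.** Cauchy's estimate on $|z|=14$ bounds the $j$-th Taylor coefficient of $\varphi$ by $e^{197K}14^{-j}\le2^{285K}14^{-j}$. So truncating $\varphi$ after degree $D$ causes error at most $2^{-15K}$ on $|z|\le7$.

On $|z|\le2^{-D}$, the same bounds give $|\varphi-1|\le1/2$ and $|\varphi'|\le2^{285K}$. Thus $\chi=\varphi'/\varphi$ is analytic there and bounded by $2^D$. Its $j$-th coefficient is at most $2^{D(j+1)}$ in absolute value. Let $T$ be its Taylor polynomial of degree $D-1$. At every node $kh$ with $k\le3D$,
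$$|\chi-T|\le2^{D+1}(2^D\cdot3Dh)^D.$$
Hence $T$ is within $\delta:=2^{2D^2}h^D$ of every correct report.

**Step 2: Recovering $T$.** In case (a), let $Q$ be the polynomial of degree less than $D$ that interpolates the first $D$ reports.

In case (b), use the oracle to find a rational polynomial $Q$ of degree less than $D$ that is within $\delta$ of at least $2D$ reports. The linear inequalities for the correct reports are satisfied by $T$, so a solution of polynomial length exists. At least $D$ of the reports that $Q$ fits are correct.

In both cases, $|Q-T|\le2\delta$ at $D$ distinct nodes. Each Lagrange basis polynomial for these nodes has norm at most $(1+3Dh)^{D-1}h^{1-D}\le2h^{1-D}$. Therefore
$$\|Q-T\|_1\le4D\delta h^{1-D}\le2^{3D^2}h.$$

**Step 3: Recovering $\varphi$.** Let $\widehat Q$ and $\widehat T$ be the antiderivatives that vanish at zero. Both have norm at most $2^{2D^2}$. Near zero, $\varphi(z)=\exp\int_0^z\chi$. So $\varphi$ agrees through degree $D$ with $\sum_{j\le D}\widehat T^j/j!$. Moreover,
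$$\|\widehat Q^j-\widehat T^j\|_1\le j\,2^{2D^2(j-1)}\|Q-T\|_1.$$
Replacing $\widehat T$ by $\widehat Q$ thus changes the degree-$D$ truncation by at most $2^{3D^3}h\le2^{-15K}$ on $|z|\le7$.

Evaluate the resulting polynomial at $1$, or at a $\operatorname{poly}(K)$-bit approximation of $2\pi\mathrm i$ obtained from Machin's series. The total error is at most $2^{-K}$. Apart from the oracle search, the procedure uses a constant number of rounds of the operations in Fact 3.7(1). ∎

## B Missing Proofs in Section 4.3

*Proof of Lemma 4.7.* Draw $Z$ as in Section 4.1 at the base point $0$, and put $Y=mZ$. By Lemma 4.1(a),
$$\ell(g(x)+mx)=\frac{\mathbb E[\ell(Y)e^{\langle w,Z\rangle}]}{\mathbb E[e^{\langle w,Z\rangle}]}. \tag{2}$$
Let $\Lambda=1/(m\sigma^2)\ge m^\varepsilon$. By choosing $C$ large, we may assume that $\Lambda$ exceeds any prescribed polynomial in $N$ and $\log m$.

Given $(t,\tau)$, each entry of $Y$ ranges over a coset of $m\mathbb Z$, where a point $z$ has weight $e^{-\Lambda z^2/2m}$. Call the point in $[-m/2,m/2)$ the *central lift*. For a central lift $z$,
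$$\theta(z/m)=e^{-\Lambda z^2/2m}\big(1+O(e^{-\Lambda(m/2-|z|)})\big). \tag{3}$$

**Step 1: The translation.** The three coordinates of $t$ are independent. Fix a coordinate $c$, put $u_c=mt_c+(m-1)/2$, and let $\|\cdot\|_{\mathbb Z}$ denote distance to the nearest integer.

The copies of atom $s$ have central lifts forming an arithmetic progression with $m$ terms and step $1$. Each term occurs $m^2$ times, and the mean has absolute value $\|u_c+f_{s,c}\|_{\mathbb Z}$. The sum of their squares is therefore $m^3\|u_c+f_{s,c}\|_{\mathbb Z}^2$, plus a term independent of $t$. The logarithms of the correction factors in (3) sum to $O(m^2)$, by a geometric series. So the density of $t_c$ is proportional to
$$\exp\big(-\tfrac12\Lambda m^2G_c(u_c)+O(m^2)\big),\qquad G_c(u)=\sum_{s=1}^{n_0}\|u+f_{s,c}\|_{\mathbb Z}^2.$$

Let $f_1$ be the position of the unique atom of the first species. The continuous periodic function $G_c$ does not depend on $m$. The derivative of each summand has only downward jumps, and the first summand has one at $u=1/2-f_{1,c}$. That point is therefore not a minimizer. Choose a constant $\eta\in(0,1/2)$ such that, for each $c$, we have $G_c\ge\min G_c+2\eta$ within distance $\eta$ of that point.

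Call $t$ *good* if $\|u_c+f_{1,c}\|_{\mathbb Z}\le1/2-\eta$ for all $c$. The set where $G_c\le\min G_c+\eta$ occupies a fixed positive fraction of each period. Comparison with this set gives
$$\Pr[t\text{ is not good}]\le e^{-\eta\Lambda m^2/3}. \tag{4}$$

**Step 2: Conditioning on a good translation.** Fix a good $t$. The central lifts of the first species form a cube $\gamma+\{0,\dots,m-1\}^3$, where
$$-m/2+\eta\le\gamma_c\le-m/2+1-\eta.$$
Put $\kappa_i=Y_i-\gamma$ for $i\le r$. Then $\kappa$ is an injection into $\mathbb Z^3$, and $\ell(\kappa)=\ell(Y)$. Let $\operatorname{cost}^*=O(N^5)$ be the minimum in Lemma 4.6. Up to a factor depending only on $t$, the weight $e^{\langle w,Z\rangle}$ equals
$$F=e^{-\lambda(\operatorname{cost}(\kappa)-\operatorname{cost}^*)}.$$
Lemma 4.1(b) gives $\mathbb E[\ell(Y)^2\mid t]=O(m^2)$. We split the outcomes into three cases.

*Case 1: $\kappa$ is one of the minimizers.* Here $F=1$. The sites $\tau(1),\dots,\tau(r)$ form a uniform injection. Each site takes its central lift with a probability that depends only on the site, and this probability is at least $1/2$ by (3). All minimizers have image $W$. Hence they have the same probability, which is at least $m^{-4r}$. The average of $\ell$ over them is $1+\mu_{\alpha\beta}$.

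*Case 2: $\kappa$ is nonnegative and is not a minimizer.* Costs are integers, so $F\le e^{-\lambda}$. These outcomes contribute $O(m)e^{-\lambda}$ to $\mathbb E[(2+|\ell|)F\mid t]$.

*Case 3: $\kappa$ has a negative entry.* An entry $-k$ with $k\ge1$ means that $Y_{i,c}\le-m/2-\eta k$. Given $\tau$, comparison with the central lift bounds its probability by $e^{-\eta\Lambda k/2}$. Let $S$ be the sum of the absolute values of the negative entries. Then $F\le e^{\lambda\operatorname{cost}^*+12N\lambda S}$. The entries are independent given $\tau$, so
$$\mathbb E[F^2\mathbf 1_{S\ge1}\mid t]\le e^{2\lambda\operatorname{cost}^*}\Big[\Big(1+\sum_{k\ge1}e^{-(\eta\Lambda/2-24N\lambda)k}\Big)^{3r}-1\Big]\le e^{-2\lambda}.$$
By Cauchy–Schwarz, these outcomes also contribute $O(m)e^{-\lambda}$.

Thus, conditionally on any good $t$, the ratio in (2) differs from $1+\mu_{\alpha\beta}$ by $O(m^{4r+1}e^{-\lambda})\le m^{-r}/2$.

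**Step 3: The remaining translations.** For every $t$, Lemma 4.1(b) and Cauchy–Schwarz give
$$\mathbb E[(2+|\ell(Y)|)e^{\langle w,Z\rangle}\mid t]\le O(m)\,e^{O(r+\|w\|^2)}.$$
By Jensen's inequality, the denominator of (2) is at least $e^{-O(\|w\|_1)}$. Also $\|w\|_1\le\|w\|^2=O(r\lambda^2N^2m^2)$. By (4), the translations that are not good change (2) by at most
$$O(m)\exp\big(O(r\lambda^2N^2m^2)-\eta\Lambda m^2/3\big)\le m^{-r}/2.$$
This proves the estimate. Finally, $w$ is integral and $\sigma^2$ has $O(\log m)$ bits, so the entries of $x\bmod1$ have $O(\log m)$ bits. ∎
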